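# The Exact Threshold for Measuring Factor Deviations from Groupwise Sphericity in Panels with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of a groupwise spherical error covariance can be measured by a normalized spectral norm. We determine how large this misfit must be before it can be measured in a panel regression. The numbers of units and periods are proportional, and the regressors may use up a fixed fraction of all observations. We assume that the misfit comes from omitted factors of bounded total strength, with arbitrary loadings.

The threshold is the value $\Delta^*$ of an explicit convex program. For every design satisfying a nondegeneracy condition, a reweighted largest singular value of the residuals detects all misfits above $\Delta^*$. For Gaussian errors, no test does so below $\Delta^*$. For Gaussian errors and under two further design conditions, we construct an estimator of the misfit that is consistent all the way down to $\Delta^*$. With boundedly many factors, it attains the root-$n$ rate up to an arbitrarily slowly growing factor, without an eigenvalue gap. Under these conditions, the hypothesis that the misfit is at most $\Delta$ can be tested consistently if and only if $\Delta\ge\Delta^*$.

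## 1 Introduction

Errors in large panels are often modelled as uncorrelated across units, with one variance for each of $L$ known groups. Tieplova, Dörnemann and Kutta (2026), henceforth TDK, call this *groupwise sphericity*. For a $p\times p$ covariance matrix $\Sigma$, let $\bar D$ be the diagonal matrix of its group-averaged variances. TDK measure the misfit by

$$\mathcal S(\Sigma)=\|\bar D^{-1/2}\Sigma\bar D^{-1/2}-I_p\|,$$

where $\|\cdot\|$ is the spectral norm, and study the hypotheses

$$H_0:\mathcal S(\Sigma)\le\Delta\qquad\text{versus}\qquad H_1:\mathcal S(\Sigma)>\Delta. \tag{1.1}$$

With $n$ periods and $p/n\to c$, they obtain a test when the relevant eigenvalue is simple, separated and supercritical. They also cover regressions with unit intercepts and a fixed number of common slopes, whose effect on the sample eigenvalues is negligible.

Many panel regressions are much larger. Units may have their own slopes, periods may have their own cross-sectional regressions, and each missing observation acts as one more dummy variable. The regression then distorts both the noise and the misfit, by amounts that depend on the direction of the misfit. We ask for which tolerances $\Delta$ the problem (1.1) can still be solved, by any method.

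We observe the $p\times n$ matrix

$$Y=\mu+E,\qquad \mu\in\mathcal X,\qquad E=D^{1/2}(W+\Lambda G). \tag{1.2}$$

Here $\mathcal X\subset\mathbb R^{p\times n}$ is the known, deterministic linear space spanned by the regressors. The matrix $D$ is groupwise spherical and unknown. The idiosyncratic errors $W$ and the omitted factors $G$ have independent standardized entries, and the loadings $\Lambda$ are deterministic and unknown. Thus

$$\Sigma=D^{1/2}(I_p+\Theta)D^{1/2},\qquad\Theta=\Lambda\Lambda^\top.$$

We assume that $\operatorname{tr}\Theta$ is bounded, so that $\mathcal S(\Sigma)=\|\Theta\|+O(1/n)$. This class contains the equicorrelation example of TDK and their models MI, MIII and MIV. It does not contain their general bulk spectra or their lower spikes.

Let $M$ be the orthogonal projection of $\mathbb R^{p\times n}$ onto $(D^{-1/2}\mathcal X)^\perp$. For symmetric $B\in\mathbb R^{n\times n}$, put $\Phi(B)=\mathbb E[M(W)\,B\,M(W)^\top]$. The threshold is

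$$\Delta_n^*=\Delta_n^*(D)=\frac12\min_{B:\,\Phi(B)\succ0}\Big\{\operatorname{tr}B^2+\operatorname{tr}\Phi(B)^{-2}\Big\}. \tag{1.3}$$

Without regressors it equals the classical value $\sqrt{p/n}$.

We prove three results, all under a nondegeneracy condition on the design. First, for Gaussian errors and under two further design conditions, $\mathcal S(\Sigma)$ can be estimated whenever it exceeds $\Delta_n^*$ by a fixed margin. Second, for Gaussian errors, no procedure can even detect all misfits of a given size below $\Delta_n^*$. Third, detection above $\Delta_n^*$ needs neither Gaussianity nor the further conditions, and is achieved by a single singular value.

After a discussion of earlier work, Section 2 presents the procedures and the theorems. Section 3 evaluates the threshold for specific designs. The proofs are in Section 4 and the appendix.

### 1.1 Related literature

Without regressors, the phase transition at $\sqrt c$ goes back to Baik, Ben Arous and Péché (2005). Onatski, Moreira and Hallin (2013) proved contiguity below it. Gagliardini, Ossola and Scaillet (2019) diagnose omitted factors from the residuals of unbalanced panels by a penalized largest eigenvalue. Dobriban, Leeb and Singer (2020) analyze spiked models observed through random linear maps.

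The closest results on sharp thresholds concern inhomogeneous noise. For block variance profiles, information-theoretic limits were found by Behne and Reeves (2022) and Guionnet et al. (2022). The spectral method of Pak, Ko and Krzakala (2023) was analyzed by Mergny, Ko and Krzakala (2024) and Bandeira et al. (2024). Zhang and Mondelli (2024) treat separable noise, and De and Kunisky (2025) give lower bounds for general variance profiles. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) treat multi-view models. For correlated isotropic noise, see Bandeira et al. (2024) and Kunisky (2026).

These works study a specified prior, a specified spectral method, or both. Our threshold is minimax over loadings and procedures, and $M$ need not be diagonal or separable. Moreover, we estimate $\|\Theta\|$, although the observed signal $M(\Lambda G)$ need not have low rank and its singular values need not determine $\|\Theta\|$.

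Several tools are borrowed. Spectral edges are controlled by the results of Lehner (1999), Bandeira et al. (2024) and Brailovskaya and van Handel (2024). The matrix $H_s$ below is a version of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). We also use Gaussian data splitting (Tian and Taylor, 2018), quadratic unbiased estimation (Rao, 1970), and products of independent estimates for matrix powers, in the spirit of Kong and Valiant (2017).

## 2 Quantifying the misfit from residuals

### 2.1 Methodology

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for its norm and $|\cdot|$ for the Euclidean norm. Let $(\Psi_a)$ be an orthonormal basis of the range of $M$. The design enters through three linear maps on symmetric matrices:

$$\Phi(B)=\sum_a\Psi_aB\Psi_a^\top,\qquad\Phi^*(A)=\sum_a\Psi_a^\top A\Psi_a,\qquad\mathcal I(A)=\sum_{a,b}\langle\Psi_a,A\Psi_b\rangle\Psi_a\Psi_b^\top.$$

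The map $\Phi^*$ is the adjoint of $\Phi$. The map $\mathcal I$ is self-adjoint, and

$$\langle A,\mathcal I(A)\rangle=\sum_{a,b}\langle\Psi_a,A\Psi_b\rangle^2\le n\|A\|_F^2.$$

The generalized least squares residuals are

$$Z=M(D^{-1/2}Y)=M(W)+S,\qquad S=M(\Lambda G),$$

and $\mathbb E\,SS^\top=\mathcal I(\Theta)$.

From now on, $B$ denotes the minimizer in (1.3), and $K=\Phi(B)$. For a $p\times n$ matrix $Z$ and $s\in[0,1]$, define

$$[Z]=\begin{pmatrix}0&K^{-1}Z\\Z^\top K^{-1}&0\end{pmatrix},\qquad H_s(Z)=I-s[Z]+s^2\begin{pmatrix}K^{-1}\Phi(I_n)K^{-1}&0\\0&\Phi^*(K^{-2})\end{pmatrix}.$$

The weight $K^{-1}$ is chosen so that every loading direction of strength above $\Delta_n^*$ is visible in the low eigenvectors of some $H_s$. These eigenvectors do not estimate the leading eigenvectors of $\Theta$ consistently. They do have a non-vanishing overlap with them, and this suffices. Indeed, for every vector $u$ and polynomial $q$,

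$$u^\top(\Theta-xI)q(\Theta)^2u>0\quad\Longrightarrow\quad\|\Theta\|>x.$$

We search for such certificates with $u$ in a small subspace, on which the left-hand side can be estimated accurately.

Choose any sequence $\omega_n\to\infty$ with $\tau_n:=\omega_n/\sqrt n\to0$. Let $m$ be the largest integer with $m^{m^2}\le\omega_n$, and take $n$ so large that $m\ge5$.

**Algorithm 1 (Estimator of the misfit).**

1. Put $\rho=(1-(4m+2)/m^2)^{1/2}$. Take an orthogonal matrix $(O_{jl})_{j,l=0}^{4m+2}$ with first column $(\rho,1/m,\dots,1/m)^\top$. Draw independent standard Gaussian $p\times n$ matrices $W_l$, and set $Z_j=O_{j0}Z+\sum_{l\ge1}O_{jl}M(W_l)$.
2. For each $s\in\{0,1/m,\dots,1-1/m\}$, take orthonormal eigenvectors for the $m$ smallest eigenvalues of $H_s(Z_0)$. Keep the first $p$ coordinates of each, and let $\mathcal U\subset\mathbb R^p$ be the span of the resulting vectors.
3. For $j=1,\dots,2m+1$, put
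$$\hat\Theta_j=\tfrac{m^2}{2}\,\mathcal I^{-1}\big(Z_{2j-1}Z_{2j}^\top+Z_{2j}Z_{2j-1}^\top\big).$$
For a polynomial $h(t)=\sum_{k\le2m+1}h_kt^k$, put $\hat h=\sum_kh_k\hat\Theta_1\cdots\hat\Theta_k$.
4. Call $x\in[0,m]$ *certified* if $u^\top\hat hu\ge\tau_n$ for some unit vector $u\in\mathcal U$ and some $h(t)=(t-x)q(t)^2$. Here $q$ has degree at most $m$, and its absolute coefficients sum to at most one.
5. Return the supremum $\hat{\mathcal S}_n$ of the certified values, or $0$ if there are none.

Since $D$ is unknown, all procedures are run with an estimate $\hat D$ in its place. Let $J_l$ be the coordinate projection onto group $l$. With $M$ and $\mathcal I$ computed for $D=I_p$, solve

$$\langle J_l,\mathcal I(\tilde D)\rangle=\langle J_l,M(Y)M(Y)^\top\rangle,\qquad l=1,\dots,L, \tag{2.1}$$

for $\tilde D\in\operatorname{span}(J_1,\dots,J_L)$. Obtain $\hat D$ by rounding each variance to a grid of mesh $1/n$ in the interval of admissible variances specified below.

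### 2.2 Theoretical guarantees

Fix a known compact interval in $(0,\infty)$ containing $1$. Let $\mathcal D$ be the set of groupwise spherical matrices with variances in this interval. Fix also $\delta\in(0,1)$ and $R>\sqrt c/\delta$. The last inequality ensures that $R>\Delta_n^*$ for large $n$.

**Assumption 2.1.**

- **(A-1)** (Dimensions) $p/n\to c\in(0,\infty)$, $L$ is fixed, and each group has at least $\delta p$ members.
- **(A-2)** (Errors) Model (1.2) holds with $D\in\mathcal D$, $\Lambda\in\mathbb R^{p\times r}$ and $\operatorname{tr}\Theta\le R$. The number $r$ is arbitrary. The matrices $W$ and $G$ are independent. Each has i.i.d. entries from a fixed law with mean zero, variance one and a finite moment of order $4+\delta$.
- **(A-3)** (Nondegeneracy) For all $D\in\mathcal D$, we have $\Phi(\Phi^*(I_p))\succeq\delta npI_p$, and
$$\langle A,\mathcal I(A)\rangle\ge\delta n\|A\|_F^2 \tag{2.2}$$
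for all $A\in\operatorname{span}(J_1,\dots,J_L)$.
- **(A-4)** (Conditions for estimation) For all $D\in\mathcal D$, inequality (2.2) holds for all symmetric $A$. Moreover, $\sum_{t=1}^n|M(ve_t^\top)w|^2\le1/\delta$ for all unit vectors $v\in\mathbb R^p$ and $w\in\mathbb R^n$.

Inequality (2.2) is an identification condition. The last condition in (A-4) limits how much of a factor's time path the regression can move into the cross-section.

**Remark 2.1.** (i) Suppose that every cross-sectional direction keeps more than half of its degrees of freedom, meaning that $\Phi(I_n)\succeq\frac{1+\delta}2nI_p$ for all $D\in\mathcal D$. Then (A-3) and the first part of (A-4) hold. This follows from

$$\langle A,\mathcal I(A)\rangle\ge\langle A^2,2\Phi(I_n)-nI_p\rangle,\qquad\langle\Phi^*(vv^\top),\Phi^*(uu^\top)\rangle\ge v^\top\Phi(I_n)v+u^\top\Phi(I_n)u-n,$$

where $u,v$ are unit vectors.

(ii) Suppose that unit $i$ has its own regressors and missing periods, with residual projection $M_i$ on $\mathbb R^n$. Then

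$$\Phi(B)=\operatorname{diag}(\operatorname{tr}M_iB),\qquad\Phi^*(A)=\sum_iA_{ii}M_i,\qquad\mathcal I(A)_{ij}=A_{ij}\operatorname{tr}M_iM_j.$$

The sum in (A-4) is at most one, as it also is for period-by-period regressions. Hence (A-3) and (A-4) hold if $\operatorname{tr}M_iM_j\ge\delta n$ for all $i,j$.

(iii) Adding a bounded number of arbitrary regressors deletes boundedly many $\Psi_a$ from a suitable basis. This preserves (A-3) and (A-4) for large $n$, with a smaller $\delta$. In particular, unit intercepts with finitely many common slopes are covered for all deterministic regressors. Time effects violate (A-3), because they absorb a factor with equal loadings completely.

Below, uniformity refers to the parameters $(\mu,D,\Lambda)$ allowed by (A-2).

**Theorem 2.1.** *Suppose that (A-1)–(A-4) hold and that $W$ is Gaussian. Let $\eta>0$.*

*(a) Uniformly over all parameters, $\mathbb P(\hat{\mathcal S}_n\le\mathcal S(\Sigma))\to1$.*

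*(b) Uniformly over $\mathcal S(\Sigma)\ge\Delta_n^*(D)+\eta$, we have $\hat{\mathcal S}_n-\mathcal S(\Sigma)\to0$ in probability.*

*(c) For each $r_0$ there is a constant $C$ such that, uniformly over $\mathcal S(\Sigma)\ge\Delta_n^*(D)+\eta$ and $r\le r_0$,*

$$\mathbb P\big(\hat{\mathcal S}_n\le\mathcal S(\Sigma)\le\hat{\mathcal S}_n+C\omega_n/\sqrt n\big)\to1.$$

The leading eigenvalue of $\Theta$ may be multiple or nearly multiple. The tuning of Algorithm 1 is chosen for the proof, and we make no claim about its efficiency or finite-sample performance.

The threshold cannot be lowered, even if $D$ is known and there is only one factor.

**Theorem 2.2.** *Suppose that (A-1)–(A-3) hold and that $W$ and $G$ are Gaussian. Let $\eta>0$, $D=D_n\in\mathcal D$ and $0\le\Delta_n\le\Delta_n^*(D)-\eta$. Let $\psi_n(Y)\in[0,1]$ be any tests with $\sup_{\mu\in\mathcal X}\mathbb E_{\mu,D,0}\,\psi_n\to0$. Then there are $\mu_n\in\mathcal X$ and $\lambda_n\in\mathbb R^p$ such that*

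$$\mathcal S\big(D^{1/2}(I+\lambda_n\lambda_n^\top)D^{1/2}\big)=\Delta_n+o(1)\qquad\text{and}\qquad\mathbb E_{\mu_n,D,\lambda_n}\psi_n\to0.$$

Call a sequence of tests for (1.1) *consistent* if its size tends to zero and, for every $\eta>0$, its power tends to one uniformly over $\mathcal S(\Sigma)\ge\Delta+\eta$.

**Corollary 2.1.** *Suppose that (A-1)–(A-4) hold with Gaussian $W$ and $G$. Consider the parameters with a given $D=D_n$, and suppose that $\Delta_n^*(D)\to\Delta^*$. A consistent test for (1.1) exists if and only if $\Delta\ge\Delta^*$. In that case, rejecting when $\hat{\mathcal S}_n>\Delta$ is consistent and does not require knowledge of $D$.*

*Proof.* Sufficiency follows from Theorem 2.1(a) and (b). If $\Delta<\Delta^*$, apply Theorem 2.2 with $\Delta_n=(\Delta+\Delta^*)/2$. ∎

### 2.3 Extension to non-Gaussian errors and general designs

For detection, Gaussianity and (A-4) can both be dropped. Define

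$$T_n=\Big\|\big(K^2+\Phi(I_n)\big)^{-1/2}\,Z\,\big(I_n+\Phi^*(K^{-2})\big)^{-1/2}\Big\|,$$

again computed with $\hat D$. This requires one convex program and one singular value. Without regressors, $T_n=\|Z\|/(\sqrt n+\sqrt p)$.

**Theorem 2.3.** *Suppose that (A-1)–(A-3) hold, and let $\eta>0$. Then $\mathbb P(T_n>1+1/\log n)$ tends to zero uniformly over $\Lambda=0$, and to one uniformly over $\mathcal S(\Sigma)\ge\Delta_n^*(D)+\eta$.*

**Remark 2.2.** Condition (A-3) allows units 1 and 2 never to be observed together. In the Gaussian model, the matrices $\Theta=\theta(e_1+e_2)(e_1+e_2)^\top$ and $\Theta=\theta(e_1e_1^\top+e_2e_2^\top)$ then give the same law of $Z$, but have different norms. So (A-4) cannot simply be removed from Theorem 2.1. Likewise, the indefinite deviation $\theta(e_1e_2^\top+e_2e_1^\top)$ is invisible for all $|\theta|<1$. So Theorem 2.3 does not extend to indefinite $\Theta$.

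## 3 Explicit thresholds

Lemma 4.1 below shows that the minimizer in (1.3) is characterized by

$$B=\Phi^*(K^{-3}),\qquad K=\Phi(B)\succ0, \tag{3.1}$$

and that $\Delta_n^*=\operatorname{tr}B^2=\operatorname{tr}K^{-2}$. Put $\nu=\dim\mathcal X/(np)$.

**Example 3.1 (A vanishing fraction of regressors).** Under (A-3), the eigenvalues of $\Phi(I_n)/n$ lie in $[\delta,1]$ and have average $1-\nu$. By (4.2), $\nu\to0$ implies $\Delta_n^*\to\sqrt c$. Thus any nondegenerate design with $o(np)$ regressors has the classical threshold.

**Example 3.2 (A fixed fraction).** If all units have separate slopes on the same $\nu n$ time series, then $B$ is a multiple of their residual projection, and

$$\Delta_n^*=\sqrt{p/n}\,\big/\sqrt{1-\nu}.$$

If instead leverage is spread evenly, so that $\Phi(I_n)=(1-\nu)nI_p$ and $\Phi^*(I_p)=(1-\nu)pI_n$, then $B$ is a multiple of $I_n$, and

$$\Delta_n^*=\sqrt{p/n}\,\big/(1-\nu).$$

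The number of regressors alone therefore does not determine the threshold.

**Example 3.3 (Attrition).** Fix $h\in(0,1)$, and let unit $i$ be observed up to period $\lceil n(1-h+hi/p)\rceil$. Then

$$\Delta_n^*\to\sqrt c\;\frac{\operatorname{artanh}\sqrt h}{\sqrt h}.$$

To see this, let $k(x)=x\sqrt{h/(1-h)}$ on $[0,1-h]$ and $k(x)=\sqrt{h-(1-x)^2}$ on $[1-h,1]$. Then $k'(x)=h\int_{\max(x,1-h)}^1k^{-3}$. Put $B_0=c^{1/4}(hn)^{-1/2}\operatorname{diag}(k'(t/n))$.

By Riemann approximation, the gradient $B_0-\Phi^*(\Phi(B_0)^{-3})$ of the objective in (1.3) tends to zero in Frobenius norm. The objective is 1-strongly convex, so its value at $B_0$ is $\Delta_n^*+o(1)$. Both $\operatorname{tr}B_0^2$ and $\operatorname{tr}\Phi(B_0)^{-2}$ converge to $\sqrt c\int_{1-h}^1k^{-2}$, which is the stated limit.

## 4 Proofs

We work along an arbitrary sequence of parameters, which gives uniformity. Constants $C$ do not depend on $n$ or on the parameters, and "whp" means with probability tending to one. We repeatedly use

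$$\operatorname{Var}(\xi^\top A\xi)\le C\|A\|_F^2 \tag{4.1}$$

for vectors $\xi$ of independent standardized entries with bounded fourth moments. The eigenvalues of $\Theta$ are $\theta_1\ge\theta_2\ge\cdots$, with orthonormal eigenvectors $v_1,v_2,\dots$.

### 4.1 Auxiliary results

The four lemmas of this subsection are proved in Appendix A. Put

$$N=p+n,\qquad A_a=[\Psi_a],\qquad\mathcal T(U)=\sum_aA_aUA_a.$$

The map $\mathcal T$ is self-adjoint and preserves the semidefinite order. Moreover, $H_s(Z)=I-s[Z]+s^2\mathcal T(I)$.

**Lemma 4.1.** *Under (A-1) and (A-3), the minimizer in (1.3) is unique and is characterized by (3.1). It satisfies $\operatorname{tr}B^2=\operatorname{tr}K^{-2}=\Delta_n^*$, and*

$$\sqrt{p/n}\le\Delta_n^*\le\big(n\operatorname{tr}\Phi(I_n)^{-2}\big)^{1/2}\le\delta^{-1}\sqrt{p/n}. \tag{4.2}$$

*Moreover, $C^{-1}\sqrt n\,I\preceq K\preceq C\sqrt n\,I$ and $0\preceq B\preceq Cn^{-1/2}I$. The matrix $P=\sqrt n\operatorname{diag}(K^{-1},B)$ satisfies*

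$$\mathcal T(P)=P,\qquad\mathcal T(I)\preceq CP,\qquad\|P\|\le C. \tag{4.3}$$

*Finally, for a constant $C_0$ and all $U\in\mathbb R^{N\times N}$,*

$$\sum_a\langle A_a,U\rangle^2\le\frac{C_0}N\|U\|_F^2,\qquad\sup_{k\ge0}\|\mathcal T^k(I)\|\le C_0. \tag{4.4}$$

By (4.4), the Gram matrix of the $A_a$ has norm at most $C_0/N$, and its rank is at most $N^2$. Also, $w^\top\mathcal T(uu^\top)w=\sum_a\langle A_a,wu^\top\rangle^2$. Hence

$$\sum_{a,b}\langle A_a,A_b\rangle^2\le C_0^2,\qquad\|\mathcal T(U)\|\le\frac{C_0}N\operatorname{tr}U\quad\text{for }U\succeq0. \tag{4.5}$$

The identity $\mathcal T(P)=P$ places the weighted noise exactly at its critical scale. The next lemma bounds the weighted signal from below, equally in all directions. These two facts are why the upper and lower bounds meet.

**Lemma 4.2.** *Under (A-1)–(A-3), $\|S\|_F^2\le2Rn$ whp. For deterministic unit vectors $v$ with $v^\top\Theta v\ge\Delta_n^*$,*

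$$|S^\top K^{-1}v|^2\ge v^\top\Theta v/\Delta_n^*-o_{\mathbb P}(1).$$

**Lemma 4.3.** *Assume (A-1) and (A-3). Let $X=\sum_az_aA_a$ with i.i.d. standard Gaussian $z_a$, and let $H_s^0=I-sX+s^2\mathcal T(I)$. For each $s_0<1$, there are constants $\kappa,C>0$ and an event $\mathcal E$, holding whp, on which $\|X\|\le C$ and $H_s^0\succeq3\kappa I$ for all $s\in[0,s_0]$. For all deterministic $s\in[0,s_0]$ and $U$,*

$$\mathbb E\big[1_{\mathcal E}\langle U,(H_s^0)^{-1}-I\rangle^2\big]\le C\|U\|_F^2/N, \tag{4.6}$$

$$\mathbb E\Big[1_{\mathcal E}\big(\log\det H_s^0-\tfrac{s^2}2\operatorname{tr}\mathcal T(I)\big)^2\Big]\le C. \tag{4.7}$$

**Lemma 4.4.** *We have $\mathcal S(\Sigma)=\theta_1+O(1/n)$. It suffices to prove Theorems 2.1 and 2.3 for the procedures run with the true $D$ and with $\theta_1$ in place of $\mathcal S(\Sigma)$, provided that Theorem 2.1(a) is proved in the form $\hat{\mathcal S}_n\le(\theta_1-n^{-1/2})_+$ whp.*

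### 4.2 Proof of Theorem 2.1

We use the reduction in Lemma 4.4. Since $W$ is Gaussian and $O$ is orthogonal,

$$Z_0=\rho S+M(\tilde W_0),\qquad Z_j=S/m+M(\tilde W_j)\quad(j\ge1),$$

where the $\tilde W_j$ are independent standard Gaussian matrices, independent of $G$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. It is a function of $Z_0$, and $\|\Pi\|_F\le m$.

**Step 1: accuracy of the certificates.** Put $\Theta_G=\mathcal I^{-1}(SS^\top)$. With $\lambda_j$ the columns of $\Lambda$, write $S=\sum_\alpha G_\alpha S_\alpha$, where $\alpha=(j,t)$ and $S_\alpha=M(\lambda_je_t^\top)$. By (A-4), the $n\times n$ matrix $\Omega=\sum_\alpha S_\alpha^\top S_\alpha$ has norm at most $R/\delta$. Applying (4.1) entrywise gives

$$\mathbb E\|SS^\top-\mathcal I(\Theta)\|_F^2\le C\sum_{\alpha,\beta}\|S_\alpha S_\beta^\top\|_F^2=C\|\Omega\|_F^2\le Cn.$$

By (2.2), it follows that $\|\Theta_G-\Theta\|_F=O_{\mathbb P}(n^{-1/2})$.

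Condition on $(G,Z_0)$, on the event that $\|S\|_F^2\le2Rn$ and $\|\Theta_G\|\le R+1$. The matrices $\Xi_j=\hat\Theta_j-\Theta_G$ are then independent and centered. For any $A$, put $A'=\mathcal I^{-1}((A+A^\top)/2)$, so that $\|A'\|_F\le\|A\|_F/(\delta n)$. Expanding the product in $\hat\Theta_j$ gives

$$\mathbb E\langle A,\Xi_j\rangle^2\le2m^2\|A'S\|_F^2+m^4\langle A',\mathcal I(A')\rangle\le Cm^4\|A\|_F^2/n.$$

Summing over entries, we obtain for deterministic $U_1,U_2$

$$\mathbb E\|U_1\Xi_jU_2\|_F^2\le\frac{Cm^4}n\|U_1\|_F^2\|U_2\|_F^2,\qquad\mathbb E\|U_1\hat\Theta_j\|_F^2\le Cm^4\|U_1\|_F^2.$$

The second bound uses the first with $U_2=I_p$. Now apply these bounds successively, using independence, to the terms of

$$\Pi\big(\hat\Theta_1\cdots\hat\Theta_k-\Theta_G^k\big)\Pi=\sum_{j=1}^k\Pi\hat\Theta_1\cdots\hat\Theta_{j-1}\,\Xi_j\,\Theta_G^{k-j}\Pi.$$

The expected Frobenius norm of the sum is at most $k(Cm^2)^km^2n^{-1/2}$. Also, $\|\Theta_G^k-\Theta^k\|_F\le k(R+1)^{k-1}\|\Theta_G-\Theta\|_F$. Therefore

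$$\max_{k\le2m+1}\|\Pi(\hat\Theta_1\cdots\hat\Theta_k-\Theta^k)\Pi\|_F=O_{\mathbb P}\big((Cm)^{Cm}n^{-1/2}\big).$$

The absolute coefficients of each $h$ in Algorithm 1 sum to at most $m+1$, and $(m+1)(Cm)^{Cm}=o(\omega_n)$. Thus, whp,

$$|u^\top\hat hu-u^\top h(\Theta)u|\le\tau_n/2 \tag{4.8}$$

simultaneously for all $u$ and $h$ considered by the algorithm.

On this event, every certified $x$ satisfies $\tau_n/2\le(\theta_1-x)|q(\Theta)u|^2$. Since $|q(\Theta)u|\le(1+R)^m$, this gives $\theta_1-x\ge n^{-1/2}$ for large $n$. Part (a) follows.

**Step 2: overlap with all strong directions.** Suppose that $\theta_1\ge\Delta_n^*+\eta$, where we may take $\eta\le1$. Let $d$ be the number of eigenvalues $\theta_j\ge\Delta_n^*+\eta/2$, and let $\mathcal V=\operatorname{span}(v_1,\dots,v_d)$. Then $d\le2R/\eta$. We claim that, for a constant $\eta_0>0$, whp

$$|\Pi v|\ge\eta_0|v|\qquad\text{for all }v\in\mathcal V. \tag{4.9}$$

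First fix a deterministic unit vector $v\in\mathcal V$. Put $\bar v=(v,0)\in\mathbb R^N$ and $F=\rho[S]$. By Lemmas 4.1 and 4.2 and $\rho\to1$, there are constants $\gamma,C_1>0$ such that whp

$$\|F\|_F\le C_1,\qquad|F\bar v|^2\ge1+2\gamma.$$

Condition on such a $G$. Eigenvalues $\phi$ of $F$ with $\phi^2\le1+\gamma$ contribute at most $1+\gamma$ to $|F\bar v|^2$, and all squared eigenvalues sum to at most $C_1^2$. Hence there is a unit eigenvector $f$ with eigenvalue $\phi$ such that

$$\phi^2>1+\gamma,\qquad\langle f,\bar v\rangle^2\ge\gamma/C_1^2.$$

After changing the sign of the last $n$ coordinates of $f$ if necessary, we have $\phi>0$.

Apply Lemma 4.3 to $X=[M(\tilde W_0)]$ with $s_0=(1+\gamma)^{-1/2}$. Put $s=1/\phi$ and $b=(H_s^0)^{-1}f$. On $\mathcal E$ we have $|b|\le1/(3\kappa)$. Inequality (4.6), with $U=\bar vf^\top$ and with $U=Fe_if^\top$ summed over $i$, gives

$$\langle b-f,\bar v\rangle=o_{\mathbb P}(1),\qquad|F(b-f)|=o_{\mathbb P}(1).$$

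Since $H_s(Z_0)=H_s^0-sF$ and $sFf=f$, it follows that

$$|H_s(Z_0)b|=s|F(b-f)|=o_{\mathbb P}(1).$$

Let $s'$ be the grid point in $(s-1/m,s]$. On $\mathcal E$ we have $\|H_s(Z_0)-H_{s'}(Z_0)\|\le C/m$, so also $|H_{s'}(Z_0)b|=o_{\mathbb P}(1)$. By Weyl's inequality, at most $C_1^2/\kappa^2$ eigenvalues of $H_{s'}(Z_0)$ lie below $\kappa$, and this number is less than $m$ for large $n$. Thus $b$ is within $o_{\mathbb P}(1)$ of the span of the eigenvectors selected at $s'$. Consequently,

$$\sqrt\gamma/C_1-o_{\mathbb P}(1)\le|\langle b,\bar v\rangle|\le|\Pi v|/(3\kappa)+o_{\mathbb P}(1).$$

So $|\Pi v|\ge2\eta_0$ whp, where $\eta_0=\kappa\sqrt\gamma/C_1$ does not depend on $v$. The unit sphere of $\mathcal V$ has an $\eta_0$-net of bounded size. A union bound proves (4.9).

**Step 3: construction of certificates.** Let $V_0=(v_1,\dots,v_d)$. By (4.9), $V_0^\top\Pi V_0\succeq\eta_0^2I_d$. Normalizing $\Pi V_0(V_0^\top\Pi V_0)^{-1}e_1$ gives a unit vector $u\in\mathcal U$ with

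$$\langle u,v_1\rangle\ge\eta_0,\qquad\langle u,v_j\rangle=0\quad(2\le j\le d).$$

For (b), fix $\epsilon\in(0,\eta)$, and take $x=\theta_1-\epsilon$ and $q(t)=t^k$. Then

$$u^\top h(\Theta)u\ge\eta_0^2\epsilon\theta_1^{2k}-x^{2k+1}\ge\theta_1^{2k}\big(\eta_0^2\epsilon-R(1-\epsilon/R)^{2k}\big).$$

For a sufficiently large fixed $k$, this is bounded below by a positive constant. By (4.8), $x$ is certified whp. Together with (a), this proves (b).

For (c), take

$$q(t)=t\prod_{d<j\le r}\frac{t-\theta_j}{1+R}.$$

Its absolute coefficients sum to at most one, and $q(\Theta)u=q(\theta_1)\langle u,v_1\rangle v_1$. Since $\theta_1-\theta_j\ge\eta/2$ for $j>d$, we have $q(\theta_1)\ge q_0:=\eta(\eta/(2+2R))^{r_0}$. By (4.8), the value $x=\theta_1-2\tau_n/(q_0\eta_0)^2$ is certified whp. This proves (c). ∎

### 4.3 Proof of Theorem 2.2

Let $x=(\zeta,g)\in\mathbb R^p\times\mathbb R^n$ be standard Gaussian. Take the loading $\lambda=sK^{-1}\zeta$ and the factor path $g$. The coordinates $y_a=\langle\Psi_a,Z\rangle$ of the residuals are then

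$$y_a=z_a+\tfrac s2\,x^\top A_ax,$$

where $z$ is standard Gaussian and independent of $x$. Denote the law of $Z$ by $\mathbb P_s$. Fix $s_0<1$, and let $\kappa$ be as in Lemma 4.3. We first show that $\mathbb P_s$ is contiguous to $\mathbb P_0$ for every sequence $s\in[0,s_0]$.

**Step 1: a determinant bounds the likelihood ratio.** Put

$$\xi=\sum_a(x^\top A_ax)^2-4x^\top\mathcal T(I)x+2\operatorname{tr}\mathcal T(I).$$

Since $\operatorname{tr}A_a=0$, Wick's formula shows that $\xi$ is the homogeneous Gaussian chaos of order four with kernel $\sum_aA_a\otimes A_a$. By (4.5), $\mathbb E\xi^2\le24C_0^2$.

Given $x$, the density of $Z$ with respect to $\mathbb P_0$ is

$$\exp\Big(\tfrac s2x^\top[Z]x-\tfrac{s^2}8\sum_a(x^\top A_ax)^2\Big)=\exp\Big(-\tfrac{s^2}8\xi+\tfrac12x^\top(I-H_s(Z))x+\tfrac{s^2}4\operatorname{tr}\mathcal T(I)\Big).$$

If $H_s(Z)\succ0$, the integral of this expression over $x$, with the term in $\xi$ omitted, equals

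$$\mathcal L_s=\det H_s(Z)^{-1/2}\exp\big(\tfrac{s^2}4\operatorname{tr}\mathcal T(I)\big).$$

Split according to whether $\xi\ge-t$. For every event $\mathcal A$ and $t>0$, we get

$$\mathbb P_s\big(\mathcal A,\ H_s(Z)\succ0,\ \mathcal L_s\le e^t\big)\le24C_0^2/t^2+e^{9t/8}\,\mathbb P_0(\mathcal A). \tag{4.10}$$

**Step 2: the determinant under the alternative.** Under $\mathbb P_s$,

$$H_s(Z)=H_s^0-s^2F,\qquad F=\tfrac12\sum_a(x^\top A_ax)A_a.$$

The matrix $F$ is traceless and independent of $z$. Using (4.4) twice gives $\|F\|_F\le C_0|x|^2/(2N)$, which is at most $C_0$ whp.

If $H_s^0$ and $H_s(Z)$ both dominate $\kappa I$, so does every matrix on the segment between them. Taylor's formula then yields

$$\big|\log\det H_s(Z)-\log\det H_s^0+s^2\langle F,(H_s^0)^{-1}-I\rangle\big|\le\|F\|_F^2/(2\kappa^2).$$

By (4.6) and (4.7), $\mathcal L_s1\{H_s(Z)\succeq\kappa I\}$ is therefore tight under $\mathbb P_s$. Letting $n\to\infty$ and then $t\to\infty$ in (4.10), we obtain

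$$\mathbb P_0(\mathcal A_n)\to0\quad\Longrightarrow\quad\mathbb P_s\big(\mathcal A_n,\ H_s(Z)\succeq\kappa I\big)\to0. \tag{4.11}$$

**Step 3: the spectral gap persists.** Put $\ell(s)=\lambda_{\min}(H_s^0-s^2F)$. Apply (4.11) to $\mathcal A_n=\{\lambda_{\min}(H_s(Z))\le2\kappa\}$, whose null probability vanishes by Lemma 4.3. It follows that

$$\mathbb P(\kappa\le\ell(s)\le2\kappa)\to0$$

for every deterministic sequence $s\in[0,s_0]$.

We have $\ell(0)=1>2\kappa$, and $\ell$ is $C$-Lipschitz whp. Take a grid from $0$ to $s$ with boundedly many points and mesh smaller than $\kappa/C$. Whp, $\ell$ avoids $[\kappa,2\kappa]$ at all grid points and cannot jump over this interval. Hence $\ell(s)>2\kappa$ whp, and (4.11) gives contiguity.

**Step 4: the regression coefficients.** Choose $s^2=\Delta_n/\Delta_n^*$, which is bounded away from one. Since $\operatorname{tr}K^{-2}=\Delta_n^*$ and $\operatorname{tr}K^{-4}=O(1/n)$, we have $|\lambda|^2=\Delta_n+O_{\mathbb P}(n^{-1/2})$.

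Give $\mu$ an independent Gaussian prior on $\mathcal X$ with covariance $t^2I$. The difference $E-D^{1/2}Z$ lies in $\mathcal X$ and is independent of $\mu$. For fixed $n$, the total variation distance between the laws of $Y$ and $\mu+D^{1/2}Z$ therefore tends to zero as $t\to\infty$, both with and without the factor. Choose $t=t_n$ so that both distances are at most $1/n$.

Define $\tilde\psi_n(Z)=\mathbb E[\psi_n(\mu+D^{1/2}Z)\mid Z]$. Its expectation tends to zero under $\mathbb P_0$, and hence under $\mathbb P_s$. Thus the power of $\psi_n$, averaged over $(\mu,\lambda)$, tends to zero. This remains true after conditioning the prior on $\big||\lambda|^2-\Delta_n\big|\le n^{-1/4}$. Choose $(\mu_n,\lambda_n)$ in this set with power at most the average. The first statement of Lemma 4.4 completes the proof. ∎

### 4.4 Proof of Theorem 2.3

We again use Lemma 4.4. Put $J=I+\mathcal T(I)$, so that $I\preceq J\preceq CI$. Then

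$$T_n=\lambda_{\max}(J^{-1/2}[Z]J^{-1/2}).$$

It suffices to show that $\lambda_{\max}([Z]-J)\le o_{\mathbb P}(1/\log n)$ under the null, and that it exceeds a positive constant whp under the alternative.

Truncate the entries of $W$ at $n^{1/2-\epsilon_0}$, where $\epsilon_0>0$ satisfies $(4+\delta)(1/2-\epsilon_0)>2$. This leaves $W$ unchanged whp. The truncated entries have mean $O(n^{-3/2})$ and variance $1+O(n^{-1})$. Standardizing them again changes $W$ by $O_{\mathbb P}(1)$ in Frobenius norm, and hence $[Z]$ by $O_{\mathbb P}(n^{-1/2})$.

The independent summands of $[M(W)]=\sum_{i,t}W_{it}[M(e_ie_t^\top)]$ now have norm at most $Cn^{-\epsilon_0}$. Put $F=[S]$ and apply Proposition B.1 conditionally on $G$. This gives

$$\lambda_{\max}([Z]-J)=\inf_{V\succ0}\lambda_{\max}\big(F-J+V^{-1}+\mathcal T(V)\big)+o_{\mathbb P}(1/\log n). \tag{4.12}$$

Under the null, $F=0$, and the choice $V=I$ shows that the infimum is at most zero.

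Under the alternative, Lemma 4.2 gives $\|F\|_F\le C$ and $\lambda_{\max}(F)\ge1+\gamma$ whp, for a constant $\gamma>0$. As in Bandeira et al. (2024), we bound the infimum from below by contradiction. Suppose that it is smaller than some $\epsilon\in(0,1)$. Then there is $V\succ0$ with

$$F+V^{-1}+\mathcal T(V)\preceq(1+\epsilon)I+\mathcal T(I). \tag{4.13}$$

Take the inner product with $P$. Since $\mathcal T(P)=P$ and $\langle P,F\rangle=0$, we get

$$\langle P,V+V^{-1}-2I\rangle\le\epsilon\operatorname{tr}P.$$

Let $U=(I-V)_+$. Then $U^2\preceq V+V^{-1}-2I$, so the Cauchy–Schwarz inequality gives $\langle P,U\rangle\le\sqrt\epsilon\operatorname{tr}P$. By (4.3),

$$\operatorname{tr}\mathcal T(U)=\langle\mathcal T(I),U\rangle\le C\sqrt\epsilon N.$$

Next, (4.13) implies

$$V^{-1}-I\preceq\epsilon I+\mathcal T(U)-F. \tag{4.14}$$

On the range of $U$ we have $U\preceq V^{-1}-I$. Taking the trace of (4.14) on this range gives

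$$\operatorname{tr}U\le\epsilon N+C\sqrt\epsilon N+\sqrt N\|F\|_F.$$

By (4.5), $\|\mathcal T(U)\|\le C(\sqrt\epsilon+N^{-1/2})$. Since $V^{-1}\succ0$, (4.14) now yields

$$1+\gamma\le\lambda_{\max}(F)\le1+C(\sqrt\epsilon+N^{-1/2}).$$

This is false for a sufficiently small fixed $\epsilon$ and large $n$. Thus the infimum in (4.12) is at least this $\epsilon$ whp. ∎

## Appendix: Technical Details

## A Proofs of the auxiliary results

**Proof of Lemma 4.1.** For unit vectors $v,w$, we have $w^\top\Phi^*(vv^\top)w=\|M(vw^\top)\|_F^2\le1$. Hence

$$\Phi^*(A)\preceq(\operatorname{tr}A)I_n\quad(A\succeq0),\qquad\|\Phi^*(vv^\top)\|_F\le\sqrt n,\qquad\Phi(I_n)\preceq nI_p. \tag{A.1}$$

In particular $\Phi^*(I_p)\preceq pI_n$, so (A-3) gives $\Phi(I_n)\succeq\delta nI_p$.

The domain in (1.3) is therefore nonempty. The objective is strongly convex and diverges at the boundary. Its unique minimizer is the zero of its gradient, which is (3.1). In particular $B\succeq0$, and

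$$\operatorname{tr}B^2=\langle B,\Phi^*(K^{-3})\rangle=\operatorname{tr}K^{-2}=\Delta_n^*.$$

Optimizing over multiples of $I_n$ gives the upper bounds in (4.2). By (A.1), $\|K\|\le\sqrt n\|B\|_F=\sqrt{n\Delta_n^*}$. Thus $\Delta_n^*=\operatorname{tr}K^{-2}\ge p/(n\Delta_n^*)$, which is the lower bound. Furthermore,

$$K=\Phi(\Phi^*(K^{-3}))\succeq(n\Delta_n^*)^{-3/2}\delta np\,I\succeq C^{-1}\sqrt n\,I,\qquad\|B\|\le\operatorname{tr}K^{-3}\le Cn^{-1/2}.$$

On block-diagonal matrices,

$$\mathcal T(\operatorname{diag}(U_1,U_2))=\operatorname{diag}\big(K^{-1}\Phi(U_2)K^{-1},\ \Phi^*(K^{-1}U_1K^{-1})\big).$$

So (3.1) gives $\mathcal T(P)=P$, and $\mathcal T(I)\preceq\operatorname{diag}(nK^{-2},\|K\|B)\preceq CP$. Hence $\mathcal T^k(I)\preceq CP$ for all $k\ge1$. Finally, Bessel's inequality gives

$$\sum_a\langle A_a,U\rangle^2\le\|K^{-1}(U_{12}+U_{21}^\top)\|_F^2\le C\|U\|_F^2/n.\qquad∎$$

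**Proof of Lemma 4.2.** The first claim follows from $\|S\|_F\le\|\Lambda G\|_F$ and (4.1).

Put $\theta=v^\top\Theta v$ and $g=G^\top\Lambda^\top v$. Since $\mathbb E[\langle\Psi_a,\Lambda G\rangle g]=\Psi_a^\top\Theta v$, we have

$$\mathbb E[v^\top K^{-1}SBg]=v^\top K^{-1}\Phi(B)\Theta v=\theta.$$

The variable $v^\top K^{-1}SBg$ is the inner product of $M(\Lambda G)$ and $K^{-1}vv^\top\Lambda GB$. As linear maps of $G$, the first has operator norm at most $\sqrt R$, and the second has Hilbert–Schmidt norm $O(n^{-1/2})$. By (4.1), the variance is $O(1/n)$.

Similarly, $|Bg|^2$ has mean $\theta\Delta_n^*$ and variance at most $C\|B^2\|_F^2=O(1/n)$. The claim follows from $|v^\top K^{-1}SBg|\le|S^\top K^{-1}v|\,|Bg|$. ∎

**Proof of Lemma 4.3.** *The spectral gap.* Put $\Upsilon=\sum_{k\ge0}s^{2k}\mathcal T^k(I)$. Then $\Upsilon-s^2\mathcal T(\Upsilon)=I$ and $0\preceq\Upsilon\preceq C_2I$, where $C_2=C_0/(1-s_0^2)$. Let $\epsilon=1/(2C_2^2)$ and $V=I+\epsilon\Upsilon$. Since $V^{-1}\preceq I-\epsilon\Upsilon+\epsilon^2\Upsilon^2$,

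$$V^{-1}+s^2\mathcal T(V)-I-s^2\mathcal T(I)\preceq-\tfrac\epsilon2I.$$

Put $\kappa=\epsilon/8$. Proposition B.1(a) with $t=\log N$ gives $\lambda_{\min}(H_s^0)\ge4\kappa-o(1)$. Applied to $\pm X$ with $V=I$, it also gives $\|X\|\le C$. A finite grid in $s$ now yields the event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le Ce^{-(\log N)^2}$.

*A cutoff.* Let $\chi\in[0,1]$ be a Lipschitz function of $\min_{s\le s_0}\lambda_{\min}(H_s^0)$ that equals zero below $2\kappa$ and one above $3\kappa$. By (4.4), $\chi$ is Lipschitz in $z$. Write $Q=(H_s^0)^{-1}$.

On the support of $\chi$ we have $\|Q\|\le C$. There we also have $|\log\det H_s^0|\le CN$, because $\operatorname{tr}H_s^0\le CN$. Both $1-\chi$ and $\nabla\chi$ vanish almost everywhere on $\mathcal E$. All terms below that contain either of them are thus $O(N^{-10})$, and we suppress them.

*The resolvent.* Since $\partial_aQ=sQA_aQ$, the Gaussian Poincaré inequality and (4.4) give

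$$\operatorname{Var}\langle U,\chi Q\rangle\le C\|U\|_F^2/N. \tag{A.2}$$

Let $t_i$ be the eigenvalues of $\mathcal T$ on the space of symmetric matrices. There are at most $N^2$ of them, and $\sum_it_i^2\le C_0^2$ by (4.5). Moreover $|t_i|\le1$, because $\|\mathcal T^k(U)\|\le C_0\|U\|$ for all symmetric $U$ and all $k$.

Put $\Gamma=\mathbb E[\chi Q]-I$ and $Q^\circ=\chi Q-\mathbb E[\chi Q]$. Expanding $Q^\circ$ in an eigenbasis of $\mathcal T$ and using (A.2), we obtain

$$\mathbb E\|\mathcal T(Q^\circ)\|_F^2\le C/N,\qquad|\mathbb E\langle Q^\circ,\mathcal T(Q^\circ)\rangle|\le\frac CN\sum_i|t_i|\le C. \tag{A.3}$$

Gaussian integration by parts gives $\mathbb E[\chi XQ]=s\,\mathbb E[\mathcal T(\chi Q)\chi Q]$. Inserting this into $H_s^0Q=I$ yields

$$\Gamma=s^2\mathcal T(\Gamma)(I+\Gamma)+s^2\,\mathbb E[\mathcal T(Q^\circ)Q^\circ].$$

Since $\|Q^\circ\|\le C$, (A.3) implies

$$(1-s_0^2)\|\Gamma\|_F\le\|\Gamma\|_F^2+CN^{-1/2}.$$

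The matrix $\Gamma$ is continuous in $s$ and negligible at $s=0$. Hence $\|\Gamma\|_F\le CN^{-1/2}$ on $[0,s_0]$. Together with (A.2), this proves (4.6).

*The determinant.* The same integration by parts gives

$$\begin{aligned}\frac d{ds}\mathbb E[\chi\log\det H_s^0]&=2s\langle I+\Gamma,\mathcal T(I)\rangle-s\,\mathbb E\langle\chi Q,\mathcal T(\chi Q)\rangle\\&=s\operatorname{tr}\mathcal T(I)-s\langle\Gamma,\mathcal T(\Gamma)\rangle-s\,\mathbb E\langle Q^\circ,\mathcal T(Q^\circ)\rangle.\end{aligned}$$

The last two terms are bounded. Integrating from zero shows that the mean is $\frac{s^2}2\operatorname{tr}\mathcal T(I)+O(1)$. On the support of $\chi$,

$$|\nabla\log\det H_s^0|^2=s^2\sum_a\langle A_a,Q\rangle^2\le C.$$

The Poincaré inequality therefore bounds the variance, and (4.7) follows. ∎

**Proof of Lemma 4.4.** Since $\operatorname{tr}\Theta\le R$ and all groups have at least $\delta p$ members, $\|\bar D-D\|=O(1/n)$. This gives the first statement.

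The right-hand side of (2.1) is a quadratic form in $(W,G)$ whose matrix has bounded norm and rank at most $np$. Its variance is $O(n^2)$, and its mean is $\langle J_l,\mathcal I(D)\rangle+O(n)$. By (A-3), the matrix of the linear system (2.1) dominates $\delta^2npI_L$. Hence $\|\hat D-D\|=O_{\mathbb P}(1/n)$.

We now use Le Cam's discretization argument. With probability arbitrarily close to one, $\hat D$ belongs to a deterministic set of boundedly many grid points. It therefore suffices to treat the procedures run with a deterministic $D'\in\mathcal D$ satisfying $\|D'-D\|=O(1/n)$.

The threshold is stable under this change. Indeed, for all vectors $u,w$,

$$u^\top D^{-1/2}\Phi(ww^\top)D^{-1/2}u=\min_{\mu\in\mathcal X}\|D^{-1/2}(uw^\top-\mu)\|_F^2.$$

For every $B_0\succeq0$, replacing $D$ by $D'$ thus changes $D^{-1/2}\Phi(B_0)D^{-1/2}$ by a factor $1+O(1/n)$ in the semidefinite order. Inversion reverses this order, and the Frobenius norm is monotone on the semidefinite cone. So $\operatorname{tr}\Phi(B_0)^{-2}$ also changes by a factor $1+O(1/n)$. The minimizers in (1.3) are semidefinite, and hence $\Delta_n^*(D')=\Delta_n^*(D)+O(1/n)$.

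Finally, put $\Lambda'=D'^{-1/2}D^{1/2}\Lambda$. Then $\|\Lambda'\|^2=\theta_1+O(1/n)$, $\|\Lambda'\|_F^2\le R+1$ for large $n$, and

$$D'^{-1/2}E=W+\Lambda'G+(D'^{-1/2}D^{1/2}-I)W.$$

The last term has Frobenius norm $O_{\mathbb P}(1)$ and changes $T_n$ by $O_{\mathbb P}(n^{-1/2})$. This is absorbed in the error term of (4.12), which settles the reduction for Theorem 2.3.

For Gaussian $W$, the likelihood ratio of $D^{1/2}W$ with respect to $D'^{1/2}W$ has second moment $(1+O(n^{-2}))^{np}=O(1)$. Every statement that holds whp for the parameters $(D',\Lambda')$ therefore holds whp for $(D,\Lambda)$. Since $(\|\Lambda'\|^2-n^{-1/2})_+\le\mathcal S(\Sigma)$ for large $n$, the reduction for Theorem 2.1 follows, with $R+1$ and $\eta/2$ in place of $R$ and $\eta$. ∎

## B Background results

Let $A_0,A_1,\dots,A_d$ be real symmetric $N\times N$ matrices. With all sums taken over $a\ge1$, put

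$$\mathcal T(U)=\sum_aA_aUA_a,\qquad\sigma^2=\|\mathcal T(I)\|,\qquad v^2=\sup_{\|U\|_F=1}\sum_a\langle A_a,U\rangle^2.$$

Let $X=\sum_az_aA_a$ with i.i.d. standard Gaussian $z_a$.

**Proposition B.1.** *There is a universal constant $C$ such that the following hold for all $t\ge0$.*

*(a) With probability at least $1-e^{-t^2}$,*

$$\Big|\lambda_{\max}(A_0+X)-\inf_{V\succ0}\lambda_{\max}\big(A_0+V^{-1}+\mathcal T(V)\big)\Big|\le C(v\sigma)^{1/2}(\log N)^{3/4}+Cvt.$$

*(b) Let $w_a$ be independent standardized variables with $\|w_aA_a\|\le b$ almost surely. With probability at least $1-Ne^{-t}$,*

$$\Big|\lambda_{\max}\Big(A_0+\sum_aw_aA_a\Big)-\lambda_{\max}(A_0+X)\Big|\le C\big(vt^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big).$$

Part (a) is Corollary 2.3 of Bandeira et al. (2024), combined with the formula of Lehner (1999), which is their equation (1.6). Part (b) is Corollary 2.6 of Brailovskaya and van Handel (2024), in the arXiv numbering. In both parts we have bounded their parameter $\sigma_*$ by $v$. The infimum may be restricted to real $V$, by operator convexity of the inverse. In our applications, (4.4) gives $\sigma=O(1)$ and $v=O(N^{-1/2})$.
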